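\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ex}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{Counting equilibria of charged polygonal linkages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We count the critical points of the Riesz potential, with exponent $\alpha>0$, of point charges at the vertices of a generic planar polygonal linkage. For a positively charged quadrilateral the exact maximum is four if $\alpha\le 2$ and six if $\alpha>2$. The Coulomb case $\alpha=1$ proves a conjecture of Khimshiashvili, Panina and Siersma, and the examples with six equilibria show exactly how far that conjecture extends. For every $\alpha>0$ and $n\ge 8$ we also construct positively charged $n$-bar linkages with at least $n!/(2^nn^7)$ nondegenerate local minima. When $\alpha$ is an even integer, this is optimal up to a factor exponential in $n$.
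\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Preliminary remarks}
Khimshiashvili, Panina and Siersma \cite{kps} proposed to steer a polygonal linkage by varying charges placed at its vertices. They showed that a positively charged quadrilateral has exactly one convex equilibrium, which is the global minimum of the Coulomb potential. Together with Zolotov they extended this to pentagons \cite{kpsz}.

The other equilibria are the obstacles to such control, since a linkage that falls into a non-convex local minimum stays there. Example 1 of \cite{kps} is a numerically computed quadrilateral with four equilibria, one of which is such a trap. That paper ends with the conjecture that a generic quadrilateral never has more than four, and that their types are as in the example. It also asks for the largest number of equilibria of a generic $n$-bar linkage, and raises the same questions for all exponents $\alpha$. We know of no later progress on these questions.

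They are modelled on Maxwell's problem about the equilibria of a test charge in the field of fixed charges \cite{gns}, where the conjectured bound has recently been disproved \cite{abk}. For quadrilaterals it turns out that the conjectured bound holds up to the inverse square potential and fails beyond it. For large $n$ we find factorially many traps. By comparison, the total Betti number of the space of planar $n$-gons with given sides is at most $2^{n-1}$ \cite{fs}.

Our treatment of quadrilaterals starts from the convex cubic oval used in \cite{kps}. The construction for large $n$ borrows two ideas from celestial mechanics: Moulton's count of one equilibrium for each ordering of points on a line \cite{mo}, and the use of many light particles in the field of a few heavy ones \cite{xia}.

\subsection*{Definitions and results}
Let $L$ be a closed linkage with sidelengths $l_1,\dots,l_n$. Its \emph{moduli space} $M(L)$, always assumed nonempty, consists of the planar polygons $(p_1,\dots,p_n)$ with these sidelengths, taken up to all isometries. Self-intersections are allowed. We call $L$ \emph{generic} if no sum $\pm l_1\pm\dots\pm l_n$ vanishes. Then no configuration is collinear, and $M(L)$ is a smooth closed manifold of dimension $n-3$.

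For nonzero charges $q_i$ and $\alpha>0$, the \emph{potential} is
$$E=\sum \frac{q_iq_j}{x_{ij}^{\alpha}},\qquad x_{ij}=|p_i-p_j|,$$
where the sum runs over the diagonals. An \emph{equilibrium} is a critical point of $E$ on $M(L)$ away from the poles. Throughout, $\gamma=\alpha/2$.

The \textbf{main results} are the following.
\begin{enumerate}
\item For $0<\alpha\le2$, a generic 4-bar linkage with nonzero charges of any signs has at most four equilibria. If the charges are positive and there are four, they have the conjectured types (Theorem \ref{thm4}).
\item For every $\alpha>2$ there is a generic 4-bar linkage with unit charges and six equilibria. For positive charges, six is the maximum (Theorem \ref{thm4}).
\item For every $\alpha>0$ and $n\ge8$, some generic $n$-bar linkage with positive charges has at least $((\lfloor n/2\rfloor-3)!)^2$ nondegenerate local minima (Theorem \ref{thmn}).
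\item If $\alpha$ is an even integer, the largest number of nondegenerate equilibria of a generic $n$-bar linkage is $n!$ up to a factor exponential in $n$. The same holds for nondegenerate local minima (Theorem \ref{thmn}).
\end{enumerate}

\section{Equilibria of quadrilaterals}

Let $L$ be a generic 4-bar linkage with sides $a=|p_1p_2|$, $b=|p_2p_3|$, $c=|p_3p_4|$, $d=|p_4p_1|$. Put $u=x_{13}^2$ and $v=x_{24}^2$. Both are positive on $M(L)$ by genericity. After division by $q_2q_4$,
$$E=tu^{-\gamma}+v^{-\gamma},\qquad t=\frac{q_1q_3}{q_2q_4}.$$
The Cayley--Menger relation between the diagonals reads
\begin{equation}\label{CM}
G(u,v):=u+v+\frac Av+\frac Bu+\frac C{uv}=a^2+b^2+c^2+d^2,
\end{equation}
where
$$A=(a^2-d^2)(b^2-c^2),\qquad B=(a^2-b^2)(d^2-c^2),$$
$$C=(a^2c^2-b^2d^2)(a^2+c^2-b^2-d^2).$$
Set
$$m=\frac C{uv},\qquad \varphi=-v\,\partial_vG=\frac Av+m-v,\qquad \psi=-u\,\partial_uG=\frac Bu+m-u .$$

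We recall the geometry of this curve from \cite[proof of Proposition 1]{kps} and \cite[Theorem 1]{kpsz}. The map $(u,v)$ identifies the circle $M(L)$ with the oval $\Gamma$ of the cubic (\ref{CM}). In terms of oriented areas of triangles,
$$u\varphi=-16S_{123}S_{134},\qquad v\psi=-16S_{124}S_{234}.$$
Since no configuration is collinear, $\varphi$ and $\psi$ have no common zero. Hence $\Gamma$ is smooth, and the identification is a diffeomorphism. A line meets $\Gamma$ with even total multiplicity, which is at most three. So $\Gamma$ is convex and its curvature never vanishes. The zeros of $\varphi$ and $\psi$ cut $\Gamma$ into four open arcs:
\begin{itemize}
\item the upper right \emph{convex arc} $\varphi,\psi<0$, formed by the strictly convex quadrilaterals;
\item the lower left \emph{crossed arc} $\varphi,\psi>0$, formed by the self-intersecting ones;
\item two \emph{mixed arcs}, on which $\varphi\psi<0$.
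\end{itemize}

We run through $\Gamma$ counterclockwise by the flow $u'=u\varphi$, $v'=-v\psi$. The endpoints of the arcs are not equilibria, and on the arcs
\begin{equation}\label{T}
E'=\gamma u^{-\gamma}\varphi\,(T-t),\qquad
T=\frac\psi\varphi\Big(\frac uv\Big)^{\gamma}=-\frac{dv}{du}\Big(\frac uv\Big)^{\gamma+1}.
\end{equation}
Thus we have to count the solutions of $T=t$.

The following quantities turn this into a question about a simple system of differential equations. Put
$$\sigma=\varphi+\psi,\qquad f=\frac{v\psi}{\varphi},\qquad g=\frac{u\varphi}{\psi},\qquad h=f+g-m,$$
and, wherever $\varphi\psi\sigma\ne0$,
$$\xi=\frac{\varphi-\psi}{\sigma},\qquad \zeta=\frac{g-f}{g+f},\qquad \omega=\frac{f+g}{\sigma},\qquad w=\frac{h}{f+g},$$
$$R=1+\frac{2h}{\sigma}=1+2\omega w,\qquad \beta=(R+1)w-3 .$$
None of these depends on $\alpha$ or $t$. A dot denotes the derivative with respect to $\tau=\log(u/v)$. Note that $\tau'=\sigma$.

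\begin{lemma}\label{system}
Wherever $\varphi\psi\sigma\neq0$, we have $\frac{d}{d\tau}\log|T|=\gamma-R$ and
\begin{align*}
\dot\xi&=\tfrac12R(1-\xi^2), & \dot\zeta&=(R+\tfrac12)(1-\zeta^2),\\
\dot w&=(1-w)\big((R+\tfrac12)\zeta+\tfrac32\xi\big), & \dot R&=\omega(3R\zeta-\beta\xi).
\end{align*}
\end{lemma}

Proof. Differentiating the definitions gives $m'=-m\sigma\xi$ and
$$\varphi'/\varphi=\psi+2f-m,\qquad \psi'/\psi=m-\varphi-2g .$$
Hence $\log|\varphi/\psi|$ has $\tau$-derivative $R$. This yields the formulas for $T$ and $\xi$.

Since $g/f=(u/v)(\varphi/\psi)^2$ and $fg=uv$, the $\tau$-derivatives of $\log(g/f)$ and $\log(fg)$ are $2R+1$ and $\xi$. This gives the formula for $\zeta$, and also
$$\frac{d}{d\tau}\log|f+g|=(R+\tfrac12)\zeta+\tfrac12\xi .$$
The formula for $w$ now follows from $1-w=m/(f+g)$ and $\dot m=-m\xi$.

Finally, $\sigma'=m(\psi-\varphi)+2(f\varphi-g\psi)=\sigma\big(h\xi-(f+g)\zeta\big)$, so
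$$\dot\omega/\omega=(R+\tfrac12)\zeta+\tfrac12\xi-\omega(w\xi-\zeta).$$
Substituting this into $\dot R=2\dot\omega w+2\omega\dot w$ and using $2\omega w=R-1$ gives the last formula. \qed

\bigskip

On the crossed arc, $f,g,\sigma,\omega$ are positive, $|\xi|,|\zeta|<1$, and $\tau$ is an increasing parameter. At the initial point $\varphi$ vanishes, so there $T\to+\infty$ and $\xi,\zeta\to-1$. At the final point $\psi$ vanishes, so there $T\to0$ and $\xi,\zeta\to1$. At both ends $R\to+\infty$. In particular, $R$ is a nonconstant analytic function on this arc.

\begin{lemma}\label{second}
Consider a critical point of $R$ on the crossed arc at which $R>0$. At this point $\ddot R$ has the sign of
$$\Psi=3R^2(6-w)+\xi^2\big[w(R^2+12R+2)-6(2R+1)\big].$$
Moreover, $\ddot R>0$ if $w<6$, and also if $w=6$ and $\xi\ne0$.
\end{lemma}

Proof. At a critical point, Lemma \ref{system} gives $\zeta=\beta\xi/(3R)$ and
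\begin{equation}\label{ddR}
\begin{split}
\ddot R/\omega={}&3R(R+\tfrac12)(1-\zeta^2)-\tfrac12\beta R(1-\xi^2)\\
&+(R+1)(w-1)\,\xi\big((R+\tfrac12)\zeta+\tfrac32\xi\big).
\end{split}
\end{equation}
Eliminating $\zeta$ turns the right-hand side into $(R+1)\Psi/(6R)$.

If $w\le0$, then $R\le1$ and $\beta\le-3$. The first two terms in (\ref{ddR}) are positive. The third is nonnegative, because $w-1<0$ and
$$\xi\big((R+\tfrac12)\zeta+\tfrac32\xi\big)=\xi^2\Big(\frac{(R+\frac12)\beta}{3R}+\frac32\Big)\le\xi^2\,\frac{R-1}{2R}\le0 .$$
If $0<w\le6$, then $R>1$, and the claim follows from the identity
$$\Psi=3R^2(6-w)(1-\xi^2)+\xi^2\big[(6-w)(3R+1)(R-1)+w(R^2+10R+1)\big].\qed$$

\begin{lemma}\label{onemax}
On the crossed arc, $R$ has at most one local maximum with a positive value. If $C\ge0$, it has none.
\end{lemma}

Proof. If $C\ge0$, then $w=1-m/(f+g)\le1$, and Lemma \ref{second} applies.

Let $C<0$. Then $w>1$ and $R>1$ along the whole arc, so $\xi$ and $\zeta$ increase strictly from $-1$ to $1$. Denote by $\tau_0$ the zero of $\xi$. We claim that if $\tau_*>\tau_0$ is a local maximum of $R$, then
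\begin{equation}\label{claim}
\dot R>0\quad\hbox{on }[\tau_0,\tau_*).
\end{equation}

At $\tau_*$ we have $\xi>0$, so $w>6$ by Lemma \ref{second}. Hence $\beta>6R$, and $3R\zeta=\beta\xi$ shows that $\zeta>0$ and $\xi<1/2$ at $\tau_*$. Let $I=[\tau_1,\tau_*]$ be the longest interval ending at $\tau_*$ on which $\xi,\zeta\ge0$. On $I$ the function $w$ decreases, so $w>6$ and $\beta>0$ there. Also $\xi<1/2$ on $I$. Therefore
$$\frac{\dot R}{R}\le3\omega=\frac{3(R-1)}{2w}<\frac R4,\qquad \dot\xi>\frac{3R}8>\xi\,\frac{\dot R}{R}.$$
So $\xi/R$ increases strictly on $I$. Now write $\Psi=(w-6)R^2(H-3)$, where
$$H=\Big(\frac{\xi}{R}\Big)^2\Big[R^2+12R+2+\frac{6(R^2+10R+1)}{w-6}\Big].$$
This is a polynomial with positive coefficients in the nonnegative increasing functions $\xi$, $\xi/R$ and $1/(w-6)$. Hence $H$ increases strictly on $I$. Since $\Psi(\tau_*)\le0$, we get $\Psi<0$ on $[\tau_1,\tau_*)$.

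Thus every critical point of $R$ in $[\tau_1,\tau_*)$ is a nondegenerate local maximum. If there were one, $R$ would have a local minimum between it and $\tau_*$, which is impossible. Consequently $\dot R>0$ on $[\tau_1,\tau_*)$. At $\tau_1$ this says that $3R\zeta>\beta\xi\ge0$. Since $\xi\zeta=0$ at $\tau_1$, we conclude that $\tau_1=\tau_0$. This proves (\ref{claim}).

Exchanging the two diagonals changes the signs of $\tau,\xi,\zeta$ and preserves $R$. So a local maximum $\tau_*<\tau_0$ forces $\dot R<0$ on $(\tau_*,\tau_0]$. We see that a local maximum must be the first critical point after $\tau_0$ if $\dot R(\tau_0)>0$, the last one before $\tau_0$ if $\dot R(\tau_0)<0$, and $\tau_0$ itself if $\dot R(\tau_0)=0$. \qed

\begin{prp}\label{positive}
Let $t>0$. There is exactly one convex equilibrium, and it is the global minimum of $E$. All other equilibria are self-intersecting, and their number is
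\begin{enumerate}
\item exactly one if $C\le0$ and $\alpha\le2$;
\item at most three if $C\ge0$, and if there are three, then two are local maxima and one is a local minimum;
\item at most five in any case.
\end{enumerate}
\end{prp}

Proof. The first assertion is from \cite{kps}; we include the argument. On the mixed arcs $T<0$, so they contain no equilibria. On the convex arc $v$ is a decreasing concave function of $u$, so by (\ref{T}) $T$ increases strictly with $u$ from $0$ to $\infty$. As $E$ decreases in both $u$ and $v$, its minimum lies on this arc.

We turn to the crossed arc, along which $T$ goes from $+\infty$ to $0$. If $C\le0$, then $w\ge1$ and $R>1$. For $\gamma\le1$, Lemma \ref{system} then shows that $T$ is strictly decreasing. This proves (1).

In general, let $j$ be the number of local maxima of $R$ with positive values. Since $R-\gamma$ is positive near both ends of the arc, it changes sign at most $2j+2$ times. So the arc splits into at most $2j+3$ intervals on which $T$ is strictly monotone. Lemma \ref{onemax} now gives the bounds in (2) and (3).

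If $j=0$ and $T=t$ has three solutions, then each of them is interior to its own interval. By (\ref{T}) the successive signs of $E'$ are $+,-,+,-$, which gives the types. \qed

\begin{prp}\label{negative}
If $t<0$ and $\alpha\le2$, there are exactly two equilibria, one on each mixed arc.
\end{prp}

Proof. Only the mixed arcs have $T<0$. By symmetry it suffices to treat the arc $\varphi>0>\psi$. There $u'>0$, and $v$ is an increasing function of $u$ with $d^2v/du^2>0$. Along this arc $|T|$ goes from $0$ to $\infty$. We show that $(\log|T|)'>0$.

The sign of $\sigma$ is that of the strictly decreasing function $v-u\,dv/du$, so it changes once, from plus to minus. As long as $\sigma\ge0$, the inequality $(\log|T|)'>0$ follows from (\ref{T}) and convexity. Afterwards $(\log|T|)'=\sigma(\gamma-R)$, so by continuity $R>\gamma$ just after $\sigma$ becomes negative.

Suppose that $R$ later reaches $\gamma$. At the first such point $R'\le0$. On the other hand, at that point $\omega>0$, $\xi<-1$, $|\zeta|<1$ and $0<R\le1$. Hence $w\le0$, $\beta\le-3$ and $3R\zeta-\beta\xi<0$. Thus $\dot R<0$ and $R'=\sigma\dot R>0$, a contradiction. \qed

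\bigskip

A single family of almost folded rhombi attains both bounds.

\begin{ex}\label{rhombus}
Fix $\kappa>0$, put charge $+1$ at every vertex, and let
$$a=1+\varepsilon+\tfrac12\kappa\varepsilon^2,\qquad c=1-\varepsilon+\tfrac12\kappa\varepsilon^2,\qquad b=d=1 .$$
For all sufficiently small $\varepsilon>0$ this linkage is generic, and:
\begin{enumerate}
\item if $(1+\kappa)^\gamma>2$, then $E$ has at least two local minima and two local maxima;
\item if $(1+\kappa)^\gamma<2$ and $\alpha>2$, then $E$ has at least three local minima and three local maxima.
\end{enumerate}
\end{ex}

Proof. Genericity is immediate. We have $A=B=4\varepsilon^2+O(\varepsilon^3)$ and $C=4(\kappa^2-1)\varepsilon^4+o(\varepsilon^4)$. Fix $z>0$ and put $u=\varepsilon^2(1+\kappa z)$. For small $\varepsilon$ the triangle inequalities hold strictly, so there are two configurations with this value of $u$. By (\ref{CM}), their values of $v$ have sum and product
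$$\frac{4\kappa z}{1+\kappa z}+o(1)\qquad\hbox{and}\qquad \varepsilon^2\,\frac{4\kappa(z+\kappa)}{1+\kappa z}+o(\varepsilon^2).$$
The smaller value is therefore $v=\varepsilon^2(1+\kappa/z)+o(\varepsilon^2)$. Call this configuration $P_z$. Then, as $\varepsilon\to0$,
$$\varepsilon^{\alpha}E(P_z)\to e(z)=(1+\kappa z)^{-\gamma}+(1+\kappa/z)^{-\gamma}.$$
Any finite collection of the points $P_z$ lies on the lower half of $\Gamma$, in the order of $z$. On the upper half take the convex configuration $P$ with $u=2$. It is close to a square, so $\varepsilon^\alpha E(P)\to0$. Note that $e(z)=e(1/z)$, that $e(1)=2(1+\kappa)^{-\gamma}$, and that
$$e(z)=1-\gamma\kappa z^{-1}+O(z^{-\gamma})+O(z^{-2})\qquad(z\to\infty).$$

(1) Here $e(1)<1$, so $e(z_1)>e(1)$ for some $z_1>1$. For small $\varepsilon$, the values of $E$ alternately fall and rise along the cyclic sequence $P_{1/z_1},P_1,P_{z_1},P$.

(2) Here $e(1)>1$. Since $\gamma>1$, the function $e$ tends to $1$ from below. Choose $1<z_1<z_2$ with $e(z_1)<e(z_2)<1$. For small $\varepsilon$, the values of $E$ alternately fall and rise along the cyclic sequence
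$$P_{1/z_2},\ P_{1/z_1},\ P_1,\ P_{z_1},\ P_{z_2},\ P.\qed$$

\begin{thm}\label{thm4}
Consider generic 4-bar linkages with nonzero charges.
\begin{enumerate}
\item For $0<\alpha\le2$ there are at most four equilibria. If the charges are positive and there are four, then one is the convex global minimum, one is a self-intersecting local minimum, and two are self-intersecting local maxima.
\item For $\alpha>2$ and positive charges there are at most six equilibria.
\item For each $\alpha>0$ the corresponding bound is attained on a nonempty open set of sidelengths and positive charges. This set contains linkages with all charges equal to $+1$.
\end{enumerate}
\end{thm}

Proof. Parts (1) and (2) follow from Propositions \ref{positive} and \ref{negative}. Part (3) follows from Example \ref{rhombus}, whose proof uses only finitely many strict inequalities between values of $E$. \qed

\begin{rem}
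The navigating algorithm of \cite{kps} first switches the controlling charge off, in order to release the linkage from a possible trap. By Proposition \ref{positive}, for $\alpha\le2$ a trap can exist only if $ac-bd$ and $a^2+c^2-b^2-d^2$ are nonzero and have the same sign. For $\alpha>2$ there can be two traps, and this requires opposite signs.
\end{rem}

\section{Factorially many traps for $n$-bar linkages}

We identify the plane with $\mathbb C$. The construction has two parts. Four heavy charges at the ends of two crossed bars form a stable frame. A light zigzag of bars rests in the potential well of this frame, and its vertices can be stacked in any order on either side.

The \emph{frame} consists of two bars $F_1F_2$ and $F_3F_4$ of length $2$ with unit charges at their ends. The first bar is always fixed. In the \emph{standard position},
$$F_1=-F_2=e^{\mathrm i\pi/4},\qquad F_3=-F_4=e^{3\mathrm i\pi/4}.$$
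Let $V(z)=\sum_j|z-F_j|^{-\alpha}$ be the potential of the frame in this position.

\begin{lemma}\label{frame}
\begin{enumerate}
\item Among all positions of the second bar in the plane, the standard one is a nondegenerate local minimum of the interaction energy $U$ of the two bars.
\item The origin is a nondegenerate local minimum of $V$.
\item For small $r>0$, among all positions $zz'$ of a bar of length $2r$, the position $z=-r$, $z'=r$ is a nondegenerate local minimum of $V(z)+V(z')$.
\end{enumerate}
\end{lemma}

Proof. Describe a moving bar by its midpoint and its angle of rotation $\theta$. In (1) and (3) the external potential is even, so the energy is an even function of the midpoint. When the midpoint is $0$, the first derivatives in the midpoint and the mixed second derivatives therefore vanish. So translations and rotations can be checked separately.

(1) Seen from $F_3$ or $F_4$, the charges $F_1$ and $F_2$ lie at equal distances in orthogonal directions. Hence the Hessian of their potential at these points is scalar. It is positive because $\Delta|z|^{-\alpha}=\alpha^2|z|^{-\alpha-2}>0$. Under rotation about $0$ the energy is
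$$2(2+2\sin\theta)^{-\gamma}+2(2-2\sin\theta)^{-\gamma},$$
which has a nondegenerate minimum at $\theta=0$.

(2), (3) Write $(1-z)^{-\gamma}=\sum c_jz^j$, where all $c_j$ are positive. Expand $|z-F|^{-\alpha}=(1-z\bar F)^{-\gamma}(1-\bar zF)^{-\gamma}$ and sum over the four roots of $F^4=-1$. This gives
$$V(z)=4\big(1+c_1^2|z|^2+c_2^2|z|^4-2c_4\operatorname{Re}z^4\big)+O(|z|^6).$$
So the Hessian of $V$ is positive definite near $0$. This proves (2) and settles translations in (3). The function $2V(re^{\mathrm i\theta})$ is even in $\theta$, and its second derivative at $0$ is $256c_4r^4+O(r^6)>0$. \qed

\begin{thm}\label{thmn}
Let $n\ge8$ and $k=\lfloor n/2\rfloor-3$.
\begin{enumerate}
\item For every $\alpha>0$ there is a nonempty open set of generic $n$-bar linkages and positive charges for which $E$ has at least $(k!)^2\ge n!/(2^nn^7)$ nondegenerate local minima.
\item If $\alpha$ is a positive even integer, then for every generic $n$-bar linkage and all nonzero charges, $E$ has at most $\big(2e^2(\alpha+2)\big)^n\,n!$ nondegenerate critical points.
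\end{enumerate}
\end{thm}

Proof. (1) Put $N=n-6$, so that $N$ is $2k$ or $2k+1$. Fix $r<1$ as in Lemma \ref{frame}. We define $L$ by a base configuration with consecutive vertices
$$F_1,\ F_2,\ J_1,\ F_3,\ F_4,\ z_1,\ \dots,\ z_N,\ J_2 .$$
The frame is in standard position, $z_j=(-1)^jr$ for $j\le2k$, and $z_{2k+1}=0$ if $n$ is odd. The joints $J_1$ and $J_2$ differ from each other and from all other vertices, and neither is collinear with its two neighbours.

Near the base configuration, each joint is a smooth function of its neighbours. So $M(L)$ has local coordinates $(y,\theta)\in\mathbb R^3\times\mathbb R^N$, centred at the base configuration. Here $y$ describes the position of the bar $F_3F_4$, and $\theta_1,\dots,\theta_N$ are the angles of rotation of the bars $F_4z_1,z_1z_2,\dots,z_{N-1}z_N$.

Give charge $1$ to each $F_j$, charge $\varepsilon$ to each $z_j$, and for the moment charge $0$ to the joints. Up to an additive constant,
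$$E=U(y)+\varepsilon W(y,\theta)+\varepsilon^2\sum_{l<j-1}|z_j-z_l|^{-\alpha},$$
where $U$ and $W$ are analytic near the origin and $W(0,\theta)=\sum_jV(z_j)$.

By Lemma \ref{frame}, $U$ has a nondegenerate minimum at $0$. So does $W(0,\cdot)$. Indeed, the lemma gives a nondegenerate minimum of $\sum_j V(z_j)$ even when the bars $z_1z_2,\ z_3z_4,\dots,z_{2k-1}z_{2k}$ and the possible extra point move independently, and $\theta$ parametrizes a submanifold of such positions. Let $Q_1(y)$ and $Q_2(\theta)$ be the positive definite quadratic parts of $U$ and $W(0,\cdot)$.

The only coinciding vertices of the base configuration are the pairs $z_l,z_j$ with $l<j\le2k$ of equal parity. Call these pairs \emph{close}. Put $\lambda_1=0$ and $\lambda_j(\theta)=2r\sum_{s=2}^j(-1)^s\theta_s$. For a close pair,
$$z_j-z_l=2r\sum_{s=l+1}^j(-1)^se^{\mathrm i\theta_s}=\mathrm i\big(\lambda_j(\theta)-\lambda_l(\theta)\big)+O(|\theta|^2).$$

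Now rescale:
$$\delta=\varepsilon^{1/(\alpha+2)},\qquad \theta=\delta\eta,\qquad y=\delta\sqrt\varepsilon\,Y .$$
As $\varepsilon\to0$, the function $\big(E-U(0)-\varepsilon W(0,0)\big)/(\varepsilon\delta^2)$ tends to
$$\mathcal E(Y,\eta)=Q_1(Y)+Q_2(\eta)+\sum_{\rm close}|\lambda_j(\eta)-\lambda_l(\eta)|^{-\alpha}.$$
The convergence is in $C^2$ on compact sets disjoint from the hyperplanes $\lambda_j=\lambda_l$ of the close pairs. Indeed, the close pairs enter with the factor $\varepsilon\delta^{-\alpha-2}=1$. The other pairs contribute $O(\delta^\alpha)$. The term of $W$ linear in $y$ contributes $O(\sqrt\varepsilon/\delta)=O(\delta^{\gamma})$, and the remaining Taylor terms contribute $O(\sqrt\varepsilon+\delta)$.

The forms $\lambda_2,\dots,\lambda_{2k}$ are linearly independent. So the hyperplanes cut the space into $(k!)^2$ convex chambers, one for each pair of orderings of $\lambda_1,\lambda_3,\dots,\lambda_{2k-1}$ and of $\lambda_2,\lambda_4,\dots,\lambda_{2k}$. On each chamber $\mathcal E$ has positive definite Hessian, and it tends to $+\infty$ at the walls and at infinity. Thus each chamber contains a nondegenerate minimum of $\mathcal E$.

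For small $\varepsilon$, the implicit function theorem gives $(k!)^2$ distinct nondegenerate local minima of $E$. No two vertices coincide in any of them. Hence they survive all small changes of charges and sidelengths. In particular, we may give the joints small positive charges and make $L$ generic. Finally, $(k!)^2\ge(2k)!/4^k$ and $n-7\le2k\le n$, which gives the stated inequality.

(2) Fix $p_1$ and $p_2$, and let $X$ denote the other $2n-4$ coordinates. Introduce $n-1$ Lagrange multipliers $\mu_i$, one for each remaining bar. Introduce also a variable $s_{ij}$ for each of the $\nu=n(n-3)/2$ diagonals. An equilibrium gives a solution of the square polynomial system
$$x_{i,i+1}^2=l_i^2,\qquad s_{ij}\,(x_{ij}^2)^{\gamma+1}=1,\qquad
\gamma\sum q_iq_js_{ij}\nabla_X x_{ij}^2+\sum\mu_i\nabla_X x_{i,i+1}^2=0 .$$
By genericity the gradients of the bar constraints are independent. So a nondegenerate equilibrium gives a nonsingular solution.

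With respect to the groups of variables $X$ and $(s,\mu)$, the three kinds of equations have bidegrees at most $(2,0)$, $(\alpha+2,1)$ and $(1,1)$. By the two-homogeneous B\'ezout theorem \cite{ms}, the number of nonsingular solutions is at most the coefficient of $\mathsf a^{2n-4}\mathsf b^{\nu+n-1}$ in
$$(2\mathsf a)^{n-1}\big((\alpha+2)\mathsf a+\mathsf b\big)^{\nu}(\mathsf a+\mathsf b)^{2n-4}.$$
This coefficient is at most $2^{n-1}(\alpha+2)^{n-3}\binom{\nu+2n-4}{n-3}$. Since $\nu+2n-4\le n^2$, the binomial coefficient is at most $n^{2n}/n!\le e^{2n}\,n!$. \qed

\section{Concluding remarks}

Theorem \ref{thm4} settles the count for positively charged generic quadrilaterals and every $\alpha>0$. For $\alpha>2$ and $t<0$ we have not determined the maximum.

For large $n$, Theorem \ref{thmn} determines the order of growth only for even $\alpha$. For the Coulomb potential it gives the factorial lower bound alone: the equations for $s_{ij}$ then become quadratic in $s_{ij}$, and B\'ezout's theorem loses a factor of $2^{\nu}$. It would be interesting to know whether a bound of the form $\mathrm{const}^n\,n!$ holds for $\alpha=1$ as well.

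Our construction uses unequal sides and very unequal charges. We do not know whether an equilateral linkage with equal charges can have more than exponentially many local minima.

\end{document}
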